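\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A short convergence proof for learning solution mappings of PDEs on varying domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we simplify the convergence analysis of Xiao, Jin and Tang for learning solution mappings of PDEs on varying domains. That analysis rests on an approximation theorem for metric-to-Banach mappings and on the continuity of the Poisson solution mapping on star domains. We prove both under weaker hypotheses. (1) The approximant is an explicit convex combination whose weights are distances in the space of encoded data. No tensor product, extension theorem or decoder is used. (2) Continuity follows by squeezing the varying domain between two scaled copies of its limit. No Green's function or compactness argument is used, and the proof covers every dimension, continuous boundary functions and $L^2$ source terms. From these we deduce the convergence of their two learning schemes, D2D and D2E.
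\end{abstract}

\section{Introduction}

Neural operators approximate mappings between function spaces from finitely many measurements of the input. Their theory goes back to Chen and Chen \cite{chen} and underlies architectures such as DeepONet \cite{lu} and MIONet \cite{jin}. When the domain of a PDE is itself an input, the data no longer form a linear space. Xiao, Jin and Tang \cite{xjt} make them a metric space by deforming each domain to a reference domain. Their convergence result has two main parts: a general approximation theorem \cite[Theorem 1]{xjt}, and a continuity theorem \cite[Theorem 5]{xjt} which makes it applicable to the Poisson equation on smooth planar star domains.

The first part is proved in \cite{xjt} with injective tensor products, Dugundji's extension theorem and a decoder that reconstructs the input. The later frameworks of G\"odeke and Fernsel \cite{gf} and of Zhu and Jin \cite{zj} also assume a decoder. Tensor products can be replaced by the convex combinations of Leray and Schauder \cite{ls}, which appear in operator learning in \cite{zappala} and \cite[Lemma 3.5]{liu}. The argument closest to ours is that of Oliveira and Pestov \cite[Theorem 3.1]{op}, who construct a linear encoder on a normed space. They take a partition of unity on the input set, a step they credit to W.~Johnson, then extend the resulting mapping by Kat\v{e}tov's theorem and compose it with a projection. We place the partition of unity on the space of encoded data, so that the last two steps disappear. The underlying devices are classical in dimension theory: Alexandroff's mappings with small fibres and Kuratowski's distance weights \cite{engelking}.

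The second part is proved in \cite{xjt} with the Kalmykov--Kovalev theorem on planar Green's functions \cite{kk}, logarithmic estimates near the boundary, and the theorems of Arzel\`a--Ascoli and Vitali. Subsequent work on interface problems \cite{xlhw} uses shape differentiability and requires perturbations that are small in $C^2$. Dependence on the domain is an old subject, and we do not claim the continuity as a new fact about PDEs. It can be approached through Mosco convergence \cite{mosco,bb}, and there are quantitative estimates for Lipschitz domains \cite{ss} and star-shaped domains \cite{bc}. We borrow a more elementary idea, the comparison with scaled copies of a domain, which is familiar for Dirichlet eigenvalues of convex sets \cite{bb,vg}, and apply it directly to the solutions.

\textbf{Contributions.} The simplifications are the following.
\begin{itemize}
\item Theorem \ref{thm:app} contains \cite[Theorem 1]{xjt} and is proved by one formula. The same formula gives the MIONet version \cite[Theorem 6]{xjt}.
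\item Theorem \ref{thm:poisson} contains \cite[Theorem 5]{xjt}. Its proof uses Poincar\'e's inequality, the weak maximum principle and a change of variables.
\item Theorem \ref{thm:conv} gives the convergence of both learning schemes on star domains. Since there is no decoder, the estimates for reconstructed polytopes and their centroids \cite[Lemma 1 and Theorem 4]{xjt} are not needed.
\end{itemize}
No result of \cite{xjt} is used in the proofs.

Section \ref{sec:setup} describes the problem. Section \ref{sec:general} states the approximation theorem, Section \ref{sec:star} treats star domains, and Section \ref{sec:conclusions} concludes. The proofs are collected in the appendix.

\section{Problem setup}\label{sec:setup}

The model problem is to learn the mapping $\mathcal{H}:f_\Omega\mapsto u_\Omega$ defined by
\begin{equation}\label{eq:poisson}
\begin{cases}
-\Delta u_\Omega=f_\Omega&\text{in }\Omega,\\
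u_\Omega=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
where the bounded open set $\Omega\subset\R^d$ varies. We identify functions that agree almost everywhere and extend them by zero outside their domains. The symbol $\norm{\cdot}$ denotes the norm of $L^2(\R^d)$. The solution is the unique $u_\Omega\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:weak}
\int\nabla u_\Omega\cdot\nabla\zeta=\int f_\Omega\,\zeta\qquad\text{for all }\zeta\in H^1_0(\Omega).
\end{equation}
For a smooth domain and a bounded source term, this is the Green potential used in \cite{xjt}.

Each $\Omega$ is the image of a reference domain $\Omega_0$ under a bijection $\D[\Omega]$, and an encoder $\phi_q$ turns the input $f_\Omega$, including its domain, into a vector in $\R^{\kappa(q)}$. We consider models
\begin{equation}\label{eq:model}
\hat{\mathcal{H}}(f_\Omega)=\sum_{j=1}^p g_j(\phi_q(f_\Omega))\,y_j,\qquad g_j\in C(\R^{\kappa(q)}).
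\end{equation}
The two schemes of \cite{xjt} predict the solution by
\begin{equation}\label{eq:predict}
u_\Omega^{\rm pred}=
\begin{cases}
\hat{\mathcal{H}}(f_\Omega)\circ\D[\Omega]^{-1},&y_j\in L^2(\Omega_0)\quad\text{(D2D)},\\
\hat{\mathcal{H}}(f_\Omega)|_\Omega,&y_j\in L^2(V)\quad\ \text{(D2E)},
\end{cases}
\end{equation}
where $V$ is a cube containing the domains under consideration. As in \cite{xjt}, convergence means that such models reach any prescribed accuracy uniformly on a compact set of inputs.

\section{A general approximation theorem}\label{sec:general}

In this section $(X,d_X)$ is any metric space. We ask only that inputs with the same code be close to each other.

\begin{assumption}[separation assumption]\label{ass:sep}
The encoders $\phi_n:X\to\R^{\kappa(n)}$ are continuous, and for every nonempty compact $K\subset X$,
\begin{equation}
\delta_n(K):=\sup\{d_X(v,w): v,w\in K,\ \phi_n(v)=\phi_n(w)\}\longrightarrow0\qquad(n\to\infty).
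\end{equation}
\end{assumption}

The hypothesis of \cite[Theorem 1]{xjt} is that the continuous encoders $\phi_n$ have continuous decoders $\psi_n:\phi_n(X)\to X$ such that $P_n=\psi_n\circ\phi_n$ tends to the identity uniformly on compact sets. This implies Assumption \ref{ass:sep}. Indeed, $\phi_n(v)=\phi_n(w)$ gives $P_n(v)=P_n(w)$, so
\begin{equation}
\delta_n(K)\le2\sup_{v\in K}d_X(v,P_n(v)).
\end{equation}

\begin{theorem}[approximation of metric-to-Banach mappings]\label{thm:app}
Suppose that Assumption \ref{ass:sep} holds. Let $K\subset X$ be nonempty and compact, $Y$ a normed space, $\G:K\to Y$ continuous and $\epsilon>0$. Then there are $y_1,\dots,y_p\in Y$ and, for every sufficiently large $q$, functions $g_1,\dots,g_p\in C(\R^{\kappa(q)})$ such that
\begin{equation}\label{eq:app}
\sup_{v\in K}\Big\|\G(v)-\sum_{j=1}^p g_j(\phi_q(v))\,y_j\Big\|_Y<\epsilon.
\end{equation}
\end{theorem}
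\begin{proof}
See Appendix \ref{app:app}.
\end{proof}

With $\tilde\G=(g_1,\dots,g_p)$ and $u(\alpha)=\sum_j\alpha_jy_j$, the approximant is $u\circ\tilde\G\circ\phi_q$, which is the form stated in \cite[Theorem 1]{xjt}. Appendix \ref{app:multi} covers several inputs.

\begin{remark}
For continuous encoders, Assumption \ref{ass:sep} is also necessary for the conclusion. Applying \eqref{eq:app} to the isometry $v\mapsto d_X(v,\cdot)$ from $K$ into $C(K)$ gives $\delta_q(K)\le2\epsilon$.
\end{remark}

\section{Theoretical example: star domains}\label{sec:star}

Let $S$ be the unit sphere and $\Omega_0$ the open unit ball of $\R^d$.

\begin{definition}
A \textbf{star domain} is a set $\Omega=\{c+re: e\in S,\ 0\le r<b(e)\}$, given together with its centre $c\in\R^d$ and its continuous boundary function $b:S\to(0,\infty)$. The space $U$ of star domains carries the metric
\begin{equation}
d_U(\Omega,\Omega')=|c-c'|+\max_S|b-b'|.
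\end{equation}
\end{definition}

In \cite{xjt}, $b$ is Lipschitz and $c$ is the centroid of $\Omega$. The classes of star domains considered there are thus metric subspaces of $U$.

\textbf{Deformation and metric.} The deformation
\begin{equation}
\D[\Omega](x)=c+b(x/|x|)\,x,\qquad\D[\Omega](0)=c,
\end{equation}
maps $\Omega_0$ onto $\Omega$. We regard it as a homeomorphism of all of $\R^d$, so that composition with it commutes with extension by zero. The input space is
\begin{equation}
X=\bigsqcup_{\Omega\in U}L^2(\Omega),\qquad
d_X(f_\Omega,f_{\Omega'})=d_U(\Omega,\Omega')+\norm{f_\Omega\circ\D[\Omega]-f_{\Omega'}\circ\D[\Omega']}.
\end{equation}
This is the metric of \cite{xjt}, with $L^2$ functions allowed in place of bounded ones. Polar coordinates give $\int h^2=\int(h\circ\D[\Omega])^2\,b(x/|x|)^d\,dx$, and hence
\begin{equation}\label{eq:polar}
(\min b)^{d/2}\norm{h\circ\D[\Omega]}\le\norm{h}\le(\max b)^{d/2}\norm{h\circ\D[\Omega]},\qquad h\in L^2(\R^d).
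\end{equation}

\begin{lemma}\label{lem:transfer}
If $\Omega_n\to\Omega$ in $U$ and $h_n,h\in L^2(\R^d)$, then
\begin{equation}
\norm{h_n-h}\to0\quad\Longleftrightarrow\quad\norm{h_n\circ\D[\Omega_n]-h\circ\D[\Omega]}\to0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

Thus convergence in $X$ means convergence of the domains in $U$ and of the zero extensions in $L^2(\R^d)$.

\textbf{Discretization.} Take finite sets $V_n\subset S$ with $\dist(e,V_n)\to0$ for every $e\in S$. Take also finite partitions $\mathcal{Q}_n$ of $\Omega_0$ into cells of positive measure, with the largest diameter tending to zero. As in \cite{xjt}, the encoder records the centre, sampled radii and cell averages:
\begin{equation}\label{eq:encoder}
\phi_n(f_\Omega)=\bigg(c,\ \big(b(e)\big)_{e\in V_n},\ \Big(\frac1{|Q|}\int_Q f_\Omega\circ\D[\Omega]\Big)_{Q\in\mathcal{Q}_n}\bigg).
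\end{equation}

\begin{lemma}\label{lem:encoder}
The encoders \eqref{eq:encoder} satisfy Assumption \ref{ass:sep}.
\end{lemma}
\begin{proof}
See Appendix \ref{app:encoder}.
\end{proof}

\textbf{The Poisson equation.} The remaining hypothesis of Theorem \ref{thm:app} is the continuity of the mapping to be learned.

\begin{theorem}[continuity of the solution mapping]\label{thm:poisson}
In every dimension $d$, the solution mapping $\mathcal{H}:X\to X$ of \eqref{eq:poisson} is continuous, and it sends bounded functions to bounded functions.
\end{theorem}
\begin{proof}
See Appendix \ref{app:poisson}.
\end{proof}

Restricting to $d=2$, smooth boundaries and a compact set of continuous source terms gives \cite[Theorem 5]{xjt}. We can now combine the results.

\begin{theorem}[convergence of D2D and D2E]\label{thm:conv}
Let $K\subset X$ be nonempty and compact, let the cube $V$ contain the domains occurring in $K$, and let $\epsilon>0$. For each scheme in \eqref{eq:predict} there is a model \eqref{eq:model}, with encoder \eqref{eq:encoder}, such that
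\begin{equation}
\sup_{f_\Omega\in K}\big\|u_\Omega^{\rm pred}-u_\Omega\big\|_{L^2(\Omega)}<\epsilon
\qquad\text{and}\qquad
\sup_{f_\Omega\in K}d_X(u_\Omega^{\rm pred},u_\Omega)<\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
The mappings $f_\Omega\mapsto u_\Omega\circ\D[\Omega]\in L^2(\Omega_0)$ and $f_\Omega\mapsto u_\Omega\in L^2(V)$ are continuous on $K$ by Theorem \ref{thm:poisson} and Lemma \ref{lem:transfer}. By Lemma \ref{lem:encoder}, Theorem \ref{thm:app} applies to both. It makes the $d_X$ error of D2D and the $L^2(\Omega)$ error of D2E uniformly as small as we wish. The two measures of error are uniformly comparable by \eqref{eq:polar}, since $\min b$ and $\max b$ are positive continuous functions on the compact set $K$.
\end{proof}

\begin{remark}
The $g_j$ and $y_j$ may be taken to be neural networks. The $g_j$ matter only on the compact set $\phi_q(K)$, and the $y_j$ can be approximated in $L^2$ by functions in $C_c(\R^d)$. Networks with one hidden layer and a continuous nonpolynomial activation approximate every continuous function on a Euclidean space uniformly on compact sets \cite{leshno}.
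\end{remark}

\section{Conclusions}\label{sec:conclusions}

The convergence analysis of \cite{xjt} reduces to two observations. First, finitely many compact sets with no common point still have no common point after a sufficiently fine encoding, so the distances to their images provide the weights of an approximant. Second, a star domain close to $\Omega$ lies between two slightly scaled and shifted copies of $\Omega$, on which the Poisson equation is solved by rescaling. Like the original results, ours concern the existence of accurate models and give neither rates nor guarantees for training.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:app}}\label{app:app}

Cover the compact set $\G(K)$ by open balls of radius $\epsilon$ with centres $y_1,\dots,y_p$. The compact sets
\[
F_j=\{v\in K:\norm{\G(v)-y_j}_Y\ge\epsilon\},\qquad1\le j\le p,
\]
have no common point. Let $\delta>0$ be a Lebesgue number of the open cover $\{K\setminus F_j\}$, so that every subset of $K$ of diameter less than $\delta$ misses some $F_j$. Take any $q$ with $\delta_q(K)<\delta$. Then every fibre $K\cap\phi_q^{-1}(z)$ misses some $F_j$. In other words, the compact sets $\phi_q(F_j)$ have no common point either. With the convention $\dist(z,\emptyset)=1$, the functions
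\begin{equation}\label{eq:weights}
g_j(z)=\frac{\dist(z,\phi_q(F_j))}{\sum_{i=1}^p\dist(z,\phi_q(F_i))}
\end{equation}
are therefore defined and continuous on all of $\R^{\kappa(q)}$. They are nonnegative, their sum is $1$, and $g_j\circ\phi_q$ vanishes on $F_j$. Hence, for $v\in K$,
\[
\Big\|\G(v)-\sum_jg_j(\phi_q(v))\,y_j\Big\|_Y\le\sum_{j:\,v\notin F_j}g_j(\phi_q(v))\norm{\G(v)-y_j}_Y<\epsilon.
\]
The left side attains its maximum on $K$, which gives \eqref{eq:app}. \qed

\section{Multiple-input case}\label{app:multi}

Let $K_i\subset X_i$, $1\le i\le m$, be nonempty and compact, where each $X_i$ has encoders $\phi_n^i$ satisfying Assumption \ref{ass:sep}. Let $\G:K_1\times\dots\times K_m\to Y$ be continuous. Choose $\eta>0$ so that moving each argument by less than $\eta$ changes $\G$ by at most $\epsilon/2$, and cover $K_i$ by finitely many open $\eta$-balls with centres $w^i_j\in K_i$. For large $q$, formula \eqref{eq:weights} applied to the sets $F^i_j=\{v\in K_i:d_{X_i}(v,w^i_j)\ge\eta\}$ gives weights $g^i_j$. Then
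\[
\Big\|\G(v_1,\dots,v_m)-\sum_{j_1,\dots,j_m}\ \prod_{i=1}^m g^i_{j_i}(\phi^i_q(v_i))\ \G(w^1_{j_1},\dots,w^m_{j_m})\Big\|_Y\le\frac\epsilon2,
\]
because the products are nonnegative, sum to $1$, and vanish unless $d_{X_i}(v_i,w^i_{j_i})<\eta$ for all $i$. This is the MIONet approximation of \cite[Theorem 6]{xjt}.

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Write $D_n=\D[\Omega_n]$ and $D=\D[\Omega]$. The boundary functions $b_n$ of $\Omega_n$ lie between two positive constants. By \eqref{eq:polar}, $\norm{h_n-h}\to0$ is thus equivalent to $\norm{h_n\circ D_n-h\circ D_n}\to0$, and it remains to show that $h\circ D_n\to h\circ D$ in $L^2$. For $h\in C_c(\R^d)$ this follows from dominated convergence: $D_n\to D$ pointwise, and the supports stay in one ball because $|D_n(x)|\ge|x|\min b_n-|c_n|$. It extends to all $h\in L^2(\R^d)$ by density, since the operators $h\mapsto h\circ D_n$ and $h\mapsto h\circ D$ are uniformly bounded by \eqref{eq:polar}. \qed

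\section{Proof of Lemma \ref{lem:encoder}}\label{app:encoder}

Identify $f_\Omega$ with $(c,b,F)$, where $F=f_\Omega\circ\D[\Omega]$. Every component of $\phi_n$ is a bounded linear functional of $(c,b,F)$, so $\phi_n$ is continuous. Suppose that $\delta_n(K)\not\to0$. By compactness, along a subsequence there are points $(c_n,b_n,F_n)$ and $(c_n',b_n',F_n')$ of $K$ that have the same image under $\phi_n$ and converge to distinct limits $(c,b,F)$ and $(c',b',F')$. Since $c_n=c_n'$, we have $c=c'$.

Given $e\in S$, choose $e_n\in V_n$ with $e_n\to e$. Given $\zeta\in C_c(\Omega_0)$, choose $\zeta_n$ constant on each cell of $\mathcal{Q}_n$ with $\zeta_n\to\zeta$ uniformly. Equality of the codes gives
\[
(b-b')(e)=\lim_n\,(b_n-b_n')(e_n)=0,\qquad
\int(F-F')\zeta=\lim_n\int(F_n-F_n')\zeta_n=0.
\]
Hence $b=b'$ and $F=F'$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:poisson}}\label{app:poisson}

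For a bounded open set $A$ and $h\in L^2(\R^d)$, let $R_Ah\in H^1_0(A)$ be the weak solution of $-\Delta u=h$ in $A$. The linear operator $R_A$ has three standard properties:
\begin{itemize}
\item[(a)] $\norm{R_Ah}\le(\diam A)^2\norm{h}$;
\item[(b)] $(R_{T(A)}h)\circ T=s^2R_A(h\circ T)$ if $T(x)=a+sx$ with $s>0$;
\item[(c)] $0\le R_Ah\le R_Bh$ if $h\ge0$ and $A\subset B$.
\end{itemize}
We recall why, writing $u=R_Ah$ and $v=R_Bh$. For (a), test the equation with $u$ and use Poincar\'e's inequality $\norm{u}\le(\diam A)\norm{\nabla u}$. Property (b) is a change of variables in \eqref{eq:weak}. Property (c) is the weak maximum principle. Testing with the negative parts gives $u,v\ge0$. Then $w=\max(u-v,0)$ belongs to $H^1_0(A)$, as one sees by approximating $u$ in $H^1$ by functions in $C_c^\infty(A)$. Testing both equations with $w$ and subtracting gives $\norm{\nabla w}^2=0$, so $w=0$.

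Now let $f_{\Omega_n}\to f_\Omega$ in $X$, and let $(c_n,b_n)$ and $(c,b)$ describe $\Omega_n$ and $\Omega$. Put
\[
s_n^-=\min_S\frac{b_n}{b},\qquad s_n^+=\max_S\frac{b_n}{b},\qquad T_n^\pm(x)=c_n+s_n^\pm(x-c),\qquad A_n^\pm=T_n^\pm(\Omega).
\]
The star domain $A_n^\pm$ has centre $c_n$ and boundary function $s_n^\pm b$. Thus $A_n^-\subset\Omega_n\subset A_n^+$, and for $0\le h\in L^2(\R^d)$ property (c) gives
\begin{equation}\label{eq:squeeze}
R_{A_n^-}h\le R_{\Omega_n}h\le R_{A_n^+}h.
\end{equation}

The mapping $T_n^\pm$ is the deformation of the ball with centre $c_n-s_n^\pm c\to0$ and radius $s_n^\pm\to1$. Lemma \ref{lem:transfer} therefore applies to it, with the identity as the limit deformation. It gives $h\circ T_n^\pm\to h$, so by (b) and (a),
\[
(R_{A_n^\pm}h)\circ T_n^\pm=(s_n^\pm)^2R_\Omega(h\circ T_n^\pm)\longrightarrow R_\Omega h\qquad\text{in }L^2(\R^d).
\]
By the converse implication of the lemma, both outer terms of \eqref{eq:squeeze} tend to $R_\Omega h$ in $L^2(\R^d)$, and hence so does the middle term. Taking for $h$ the positive and negative parts of $f_\Omega$, we obtain $R_{\Omega_n}f_\Omega\to R_\Omega f_\Omega$.

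Lemma \ref{lem:transfer} also gives $\norm{f_{\Omega_n}-f_\Omega}\to0$, and the diameters of the $\Omega_n$ are bounded. So by (a),
\[
\norm{u_{\Omega_n}-u_\Omega}\le(\diam\Omega_n)^2\norm{f_{\Omega_n}-f_\Omega}+\norm{R_{\Omega_n}f_\Omega-R_\Omega f_\Omega}\longrightarrow0.
\]
By the same lemma, $u_{\Omega_n}\to u_\Omega$ in $X$.

Finally, if $|f_\Omega|\le M$ and $\Omega\subset B=B(0,r)$, then (c) and linearity give $|u_\Omega|\le MR_B\mathbf{1}_B=M(r^2-|x|^2)/(2d)$ on $\Omega$, so $u_\Omega$ is bounded. \qed

\begin{thebibliography}{99}

\bibitem{bc} I.~Babu\v{s}ka and J.~Chleboun. Effects of uncertainties in the domain on the solution of Dirichlet boundary value problems. \emph{Numer. Math.}, 93:583--610, 2003.

\bibitem{bb} D.~Bucur and G.~Buttazzo. \emph{Variational Methods in Shape Optimization Problems}. Birkh\"auser, 2005.

\bibitem{chen} T.~Chen and H.~Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Netw.}, 6:911--917, 1995.

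\bibitem{engelking} R.~Engelking. \emph{Dimension Theory}. North-Holland, 1978.

\bibitem{gf} J.~G\"odeke and P.~Fernsel. New universal operator approximation theorem for encoder-decoder architectures. arXiv:2503.24092, 2025.

\bibitem{jin} P.~Jin, S.~Meng, and L.~Lu. MIONet: Learning multiple-input operators via tensor product. \emph{SIAM J. Sci. Comput.}, 44:A3490--A3514, 2022.

\bibitem{kk} S.~Kalmykov and L.~V. Kovalev. Uniform convergence of Green's functions. arXiv:1705.02542, 2017.

\bibitem{ls} J.~Leray and J.~Schauder. Topologie et \'equations fonctionnelles. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 51:45--78, 1934.

\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{liu} R.~Liu and J.~Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.

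\bibitem{lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.

\bibitem{mosco} U.~Mosco. Convergence of convex sets and of solutions of variational inequalities. \emph{Adv. Math.}, 3:510--585, 1969.

\bibitem{op} V.~L. Oliveira and V.~G. Pestov. On finite-dimensional encoding/decoding theorems for neural operators. arXiv:2602.00068, 2026.

\bibitem{ss} G.~Savar\'e and G.~Schimperna. Domain perturbations and estimates for the solutions of second order elliptic equations. \emph{J. Math. Pures Appl.}, 81:1071--1112, 2002.

\bibitem{vg} N.~Van Goethem. Variational problems on classes of convex domains. arXiv:math/0703734, 2007.

\bibitem{xjt} S.~Xiao, P.~Jin, and Y.~Tang. A deformation-based framework for learning solution mappings of PDEs defined on varying domains. arXiv:2412.01379, 2024.

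\bibitem{xlhw} S.~Xiao, Y.~Li, Z.~Huang, and H.~Wu. A geometry-aware operator learning framework for interface problems on varying domains. arXiv:2604.04061, 2026.

\bibitem{zappala} E.~Zappala. Projection methods for operator learning and universal approximation. arXiv:2406.12264, 2024.

\bibitem{zj} A.~Zhu and P.~Jin. Learning operators of geometry with an interface autoencoder. arXiv:2609.29437, 2026.

\end{thebibliography}

\end{document}
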